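\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\V}{\mathcal V}
\newcommand{\OV}{\mathcal O_{\mathcal V}}
\newcommand{\LV}{\mathcal L_{\mathcal V}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\pe}{\mathrel{+}=}

\title{Hiding Hamiltonians at Long Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether $U=e^{-iHt}$ can be learned from black-box access when $H$ is an arbitrary local Hamiltonian on $n$ qubits. We prove that this cannot be done efficiently, already for three-qubit interactions on a square lattice at the known time $t=n$. Learning $U$ in diamond norm requires $n^{\Omega(\log n)}$ queries. Under a standard cryptographic assumption, no polynomial-time learner can predict a single qubit on a simple distribution of product inputs. The proof constructs spin networks whose evolution is a phase oracle on the entire Hilbert space, with no initialized clock or ancilla. We also consider testing whether a unitary is a local Hamiltonian evolution for some unbounded time. Polynomially many queries suffice, while under the same assumption polynomial time does not, even for spin chains.
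\end{abstract}

\tableofcontents

\section{Introduction}

Can the dynamics of a local Hamiltonian keep a secret? Suppose that we may apply $U=e^{-iHt}$, for one value of $t$, to any states we like. If $t$ is small, local measurements reveal every coefficient of $H$ \cite{HKT24}. Cedillo Vayson de Pradenne, Cotler and Huang \cite{CCH26} showed that a large $t$ gives no protection in typical instances. For their random ensembles and a random time, $H$ is the only local observable that $U$ conserves, and its direction can be found efficiently. They set the worst case aside as ill-posed, because many Hamiltonians can generate the same unitary. That objection disappears if we accept any Hamiltonian, or any circuit, that reproduces $U$. This gives a well-posed question: \emph{is every local Hamiltonian evolution efficiently learnable?} They also leave open whether the promise that $U$ is such an evolution can be tested soundly.

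One might expect hardness to follow from universality, since circuits are hard to learn and Hamiltonians can run circuits \cite{Fey86}. However, a Hamiltonian computer runs its circuit only from a properly initialized clock. A learner is free to start it in the middle of the computation, or in a state that encodes no computation. Moreover $U$ commutes with $H$, whose terms list the gates. Energy conservation is a serious constraint: it prevents evolutions of constant locality from being pseudorandom unitaries at any time \cite{CSM25}. A hardness proof therefore has to control $U$ on the whole Hilbert space, and it has to make the conservation laws of $U$ uninformative.

We construct Hamiltonians that do both. For any Boolean formula $f$ of logarithmic depth, we give a $3$-local Hamiltonian whose evolution at a polynomial time is
\begin{equation}\label{eq:oracle}
O_f=\sum_x \proj{x}\otimes (Z\otimes\cdots\otimes Z)^{f(x)},
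\end{equation}
up to an error $n^{-\Omega(\log n)}$ in operator norm. The Hamiltonian spells out the formula, but its evolution reveals only the values of $f$. A variant of the construction has finite range on the square lattice. This answers the question above in the negative, with an unconditional query lower bound and with cryptographic hardness for much weaker prediction tasks.

The proof has two ingredients. The first (Appendix~\ref{app:chains}) is an $XY$ spin chain with two possible left ends, two possible right ends, and a long common middle. At one common time, all four chains return every state to itself up to a sign per particle. The sign records whether the two ends match, and nothing about the middle remains visible. The second (Appendices~\ref{app:compile} and~\ref{app:hard}) is a network of switches, placed in the middle, that uses Barrington's theorem to decide which left end is joined to which right end.

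We then turn to testing. When $t$ is unbounded, local evolutions approximate every diagonal unitary, so the class is far too large to learn in full. Nevertheless, local Hamiltonians have only $2^{\poly(n)}$ essentially different eigenbases. This gives a sound tester with polynomially many queries, which also finds a generator for every $H$ and every $t$ (Appendix~\ref{app:test}). The eigenbasis of a spin chain can in turn encode a pseudorandom function, and so no such tester runs in polynomial time (Appendix~\ref{app:testhard}).

\section{Results}

\subsection{Setup and notation}

There are $n$ qubits and $d=2^n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_{HS}^2=\frac1d\tr(A^\dagger A)$. For a family $\V$ of nonidentity Pauli strings, $\OV$ is the real span of $\V$ and the identity. The identity component only fixes a global phase. A Hamiltonian in $\OV$ is \emph{bounded} if its coefficients on $\V$ lie in $[-1,1]$. We use three families, with $R$ a sufficiently large absolute constant:
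\begin{itemize}
\item $\V_3$, all strings of weight at most three;
\item $\V_{2D}$, the strings of weight at most three and diameter at most $R$ on the $\sqrt n\times\sqrt n$ grid;
\item $\V_{1D}$, the strings supported on $R$ consecutive sites of a chain.
\end{itemize}
As in \cite{CCH26}, the projective Frobenius loss is $D(U,V)=1-\frac1d|\tr(V^\dagger U)|$. In our lower bounds a query is one use of $U$, $U^\dagger$, or a controlled version of either. The algorithm may be adaptive and may use ancillas. The computational lower bounds use the following assumption.

\begin{assumption}[Pseudorandom functions in $\mathsf{NC}^1$]\label{ass:prf}
There is a uniform family of formulas of depth $O(\log\kappa)$, computing a bit $f_{\mathsf k}(x)$ from a key $\mathsf k$ and an input $x\in\{0,1\}^\kappa$, with the following property. No polynomial-time quantum algorithm with superposition queries distinguishes $f_{\mathsf k}$, for a random key, from a uniformly random function with nonnegligible advantage.
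\end{assumption}

Such functions exist if ring learning with errors, with superpolynomial modulus, is hard for quantum computers \cite{BPR12,Zha12,AGS21}.

\subsection{Local evolutions as phase oracles}

\begin{theorem}[Phase oracles, informal]\label{thm:inf-oracle}
Let $f$ be a formula of depth $O(\log\kappa)$ on $\kappa$ bits. For some $n=\poly(\kappa)$ and every $t\ge n$, there is a bounded $3$-local Hamiltonian on $n$ qubits with
\[
\|e^{-iHt}-O_f\otimes I\|\le t^{-\Omega(\log n)}.
\]
\end{theorem}

The precise statement is Theorem~\ref{thm:compile} together with Lemma~\ref{lem:barrington}. The Hamiltonian consists of $Z$ fields and couplings $XX+YY$, some of which are switched on or off by one bit of $x$. For each $x$ the active couplings form eight disjoint chains. Their ends all match if $f(x)=0$, and all fail to match if $f(x)=1$.

By the Jordan--Wigner transformation, each chain is described by a tridiagonal matrix. We need four such matrices $J_{ab}$, where $a$ affects only the left end and $b$ only the right end, whose eigenvalues are integers of parity $a+b$. An arithmetic obstruction forces any exact solution to be exponentially long (Remark~\ref{rem:obstruction}). We give an approximate solution of polynomial length. Its spectra are the even and odd elements of a union of integer Cantor sets. These two sets are almost indistinguishable by polynomials of low degree, so the corresponding chains almost agree over a long initial segment.

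The operator $O_f$ commutes with every field and coupling separately. Energy conservation thus holds term by term, and says nothing about which terms are present.

\subsection{Hardness of learning from a single time}

\begin{theorem}[Hardness of learning, informal]\label{thm:inf-hard}
Let $U=e^{-iHt}$, where $H$ is unknown and bounded and $t\ge n$ is known.
\begin{enumerate}
\item[(a)] On the square lattice, learning $U$ in diamond norm requires $\min\{t^{\Omega(\log n)},2^{n^{\Omega(1)}}\}$ queries.
\item[(b)] On the square lattice, under Assumption~\ref{ass:prf}, no polynomial-time learner predicts a fixed single-qubit measurement with accuracy $0.51$ on a known distribution of product inputs, although the outcome is almost deterministic.
\item[(c)] For $3$-local $H$, under Assumption~\ref{ass:prf}, no polynomial-time learner outputs a circuit $V$ with $D(U,V)\le0.49$.
\end{enumerate}
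\end{theorem}

The precise statement is Theorem~\ref{thm:hard}. The learner is not required to output a Hamiltonian, so nonuniqueness of the generator plays no role.

On a lattice, a bit can control only a bounded number of switches. We therefore give each switch its own copy of the bit. The learner may prepare inconsistent copies, and the evolution must reveal nothing in that case either. Lemma~\ref{lem:guard} uses a commutator to make the evolution trivial whenever a consistency check fails.

\subsection{Learning and testing at arbitrary times}

\begin{theorem}[Testing, informal]\label{thm:inf-test}
Let $\V$ be any of the three families above.
\begin{enumerate}
\item[(a)] There is an algorithm that makes $\poly(n,1/\varepsilon)$ forward queries to an arbitrary unitary $U$ and, with high probability, either rejects or outputs $\widehat H\in\OV$ with $\inf_{s\ge0}D(U,e^{-i\widehat Hs})<\varepsilon$. It does not reject if $U=e^{-iHt}$ for any $H\in\OV$ and any $t$.
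\item[(b)] Under Assumption~\ref{ass:prf}, no polynomial-time algorithm distinguishes evolutions of finite-range spin chains from unitaries that are far from all evolutions of any fixed locality.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:test} and~\ref{thm:testhard}. Together they answer the soundness question of \cite{CCH26} for testers that must accept every local evolution.

Both parts start from the fact that a generic local Hamiltonian generates, in the limit, every unitary that is diagonal in its eigenbasis. For (a), the projector onto those matrices is a rational function of polynomially many coefficients, so counting sign patterns gives a small net. For (b), we construct a chain in which the eigenbasis of one qubit is either the $X$ basis or the $Z$ basis, according to a pseudorandom function of the other qubits.

\section{Discussion}

A Hamiltonian is always conserved by its own evolution, and in typical instances this exposes it. Our results show that it can be concealed among other conserved quantities while its evolution still computes a hard function. Some assumption on the pair $(H,t)$ is therefore needed even for prediction. The same holds if the learner may use any polynomially bounded integer multiple of $t$, forward or backward, with arbitrary control in between.

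The results have several limits. The hard Hamiltonians are tuned to the time $t$, and we claim no hardness of learning when $t$ is drawn at random after $H$ is fixed. At polynomial times the unconditional bound is quasi-polynomial, and we do not know whether it can be made exponential. On the lattice we prove hardness of learning in diamond norm and on a specific input distribution. Hardness of learning in Frobenius loss uses qubits of unbounded degree. Finally, the hard instances for testing use extremely long times, and they say nothing about a tester that need only accept typical members of one ensemble.

Two cases of learning at polynomial times remain open: one-dimensional chains, and lattices in Frobenius loss. Our networks use the second dimension to store the long ends of the chains and to route the wires, so either case may behave differently.

\newpage
\noindent{\LARGE\bfseries Appendices}
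\appendix

\paragraph{Roadmap for Appendices}
\begin{itemize}
\item Appendix~\ref{app:related} discusses earlier work and the sources of our tools.
\item Appendix~\ref{app:chains} constructs the four chains.
\item Appendix~\ref{app:compile} turns a switching program into a Hamiltonian and places it on the lattice.
\item Appendix~\ref{app:hard} proves the lower bounds for learning.
\item Appendix~\ref{app:test} gives the learner and tester for arbitrary times.
\item Appendix~\ref{app:testhard} proves that testing is computationally hard in one dimension.
\end{itemize}

\section{Related work}\label{app:related}

Most algorithms for Hamiltonian learning use short times, or times chosen by the learner \cite{HKT24,HTFS23,BLMT24,SLO26,ST26}. Testers for locality also choose their times \cite{BCO24,KK26}. The problem with one uncontrolled time is that of \cite{CCH26}, and the related problem of learning symmetries of dynamics is studied in \cite{ELS26}.

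The closest hardness result is due to Cui, Schuster, Mao, Huang and Brand\~ao \cite{CSM25}. They obtain pseudorandom unitaries from Hamiltonians whose terms act on $\omega(\log n)$ qubits, and they prove that constant locality cannot give pseudorandom unitaries. Our evolutions are easy to distinguish from Haar-random ones, but are hard to learn with terms on three qubits. Hardness for circuits \cite{SHH25} concerns time-dependent dynamics, and the results of \cite{BME26,HK26} concern classical learners. Autonomous Hamiltonian computers \cite{Fey86,Mar90,NW08} require an initialized state. We are not aware of an earlier superpolynomial lower bound for quantum learners of a time-independent, constant-locality evolution at polynomial time.

Several of our tools are classical. Designing revivals in $XY$ chains through their spectra comes from work on perfect state transfer \cite{CDEL04,Kay10}. Lemma~\ref{lem:spectra} is an instance of the construction of a Jacobi matrix from two spectra \cite{Hoc74,dBG78}, and splitting subset sums by parity is Prouhet's method \cite{Wri59}. Lemma~\ref{lem:barrington} is due to Barrington and to Ben-Or and Cleve \cite{Bar89,BC92}. Replacing repeated reads by checked copies follows Angluin and Kharitonov \cite{AK95}, and deducing hardness of learning from pseudorandom functions goes back to Valiant \cite{Val84}. Generic absence of spectral coincidences is shown by a polynomial argument in \cite{KLW15,HH19}, which we reuse in Lemma~\ref{lem:nonres}. The conveyor in Appendix~\ref{app:testhard} is an asynchronous computer in the spirit of \cite{Mar90}.

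\section{Four chains with alternating revivals}\label{app:chains}

This appendix proves the following statement.

\begin{theorem}[Alternating revivals]\label{thm:chains}
Let $L\ge2$ and $r\ge16$ be integers, let $M=2^{r+1}L^2$, and let $G\ge\max\{9^r,M\}$ be an even integer. There are real symmetric tridiagonal $M\times M$ matrices $J_0,J_1$ with the same leading $L\times L$ block such that the matrices $J_{ab}=J_b+aM\,e_1e_1^{\top}$, for $a,b\in\{0,1\}$, satisfy
\[
\|J_{ab}\|\le2G^2,\qquad \big\|e^{-i\pi J_{ab}}-(-1)^{a+b}I\big\|\le G^{7-r/2}.
\]
\end{theorem}

We first construct two matrices with exactly the right spectra, and then show that their leading blocks nearly agree. Put $Q=4L^2$ and $K=QG\le G^2$. For $b\in\{0,1\}$ define
\[
\Lambda_b=\Big\{qG+\sum_{j=0}^{r-1}x_j3^j\ :\ 0\le q<Q,\ x\in\{0,1\}^r,\ |x|\equiv b \bmod 2\Big\}.
\]
Each $\Lambda_b$ consists of $Q2^{r-1}=M$ distinct integers of parity $b$. Both $\Lambda_b$ and $\Lambda_b+1$ lie in $[0,K]$. Define weights $w_\lambda$ by the partial fraction expansion
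\begin{equation}\label{eq:F}
F_b(\zeta):=\prod_{\lambda\in\Lambda_b}\Big(1-\frac1{\zeta-\lambda}\Big)=1-M\sum_{\lambda\in\Lambda_b}\frac{w_\lambda}{\zeta-\lambda},
\qquad \mu_b:=\sum_{\lambda\in\Lambda_b}w_\lambda\delta_\lambda .
\end{equation}

\begin{lemma}[Exact spectra]\label{lem:spectra}
Each $\mu_b$ is a probability measure with weights $w_\lambda\ge M^{-2}$. Let $\widetilde J_b$ be the matrix of multiplication by $\lambda$ on $L^2(\mu_b)$, in the basis of orthonormal polynomials with positive leading coefficients. Then $\widetilde J_b$ is real, symmetric and tridiagonal, and $\widetilde J_b+aMe_1e_1^\top$ has spectrum $\Lambda_b+a$ for $a\in\{0,1\}$.
\end{lemma}

\begin{proof}
Expanding \eqref{eq:F} at infinity gives $\sum_\lambda w_\lambda=1$. Taking residues gives
\[
Mw_\lambda=\prod_{\lambda'\in\Lambda_b\setminus\{\lambda\}}\Big(1-\frac1{\lambda-\lambda'}\Big).
\]
The factors with $\lambda'>\lambda$ exceed $1$. The $j$-th element below $\lambda$ is at distance at least $2j$, so its factor is at least $1-\frac1{2j}\ge\frac j{j+1}$. Hence $Mw_\lambda\ge1/M$.

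Tridiagonality is the three-term recurrence for orthogonal polynomials. The spectrum of $\widetilde J_b$ is $\Lambda_b$. Since $e_1$ is the constant polynomial, $e_1^\top(\zeta-\widetilde J_b)^{-1}e_1=\sum_\lambda w_\lambda/(\zeta-\lambda)$. The determinant formula for a rank-one perturbation now gives
\[
\det(\zeta-\widetilde J_b-Me_1e_1^\top)=\det(\zeta-\widetilde J_b)\,F_b(\zeta)=\prod_{\lambda\in\Lambda_b}(\zeta-\lambda-1).\qedhere
\]
\end{proof}

Write $\|p\|_\infty$ for the supremum of $|p|$ on $[0,K]$. Markov's inequality for polynomials states that $\|p'\|_\infty\le 2(\deg p)^2\|p\|_\infty/K$.

\begin{lemma}[Low moments nearly agree]\label{lem:moments}
Every polynomial $p$ of degree less than $2L$ satisfies
\[
\Big|\int p\,d\mu_0-\int p\,d\mu_1\Big|\le e^3MG^{-r/2}\|p\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the contour of complex numbers at distance $G$ from $[0,K]$. Its length is $2K+2\pi G\le2\pi K$. Iterating Markov's inequality gives $\|p^{(j)}\|_\infty\le(2/G)^j\|p\|_\infty$. Taylor expansion about the nearest point of $[0,K]$ then gives $|p|\le e^2\|p\|_\infty$ on $\gamma$.

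Fix $\zeta\in\gamma$, and for $\lambda\in[0,K-1]$ let
\[
\psi(\lambda)=-\int_0^1\frac{du}{\zeta-\lambda-u}.
\]
Then $e^{\psi(\lambda)}=1-1/(\zeta-\lambda)$, while $|\psi|\le1/G$ and $|\psi^{(r)}|\le r!\,G^{-r-1}$. Thus $F_b(\zeta)=e^{\Sigma_b}$, where $\Sigma_b=\sum_{\lambda\in\Lambda_b}\psi(\lambda)$ has modulus at most $M/G\le1$. We have
\[
\Sigma_0-\Sigma_1=\sum_{q=0}^{Q-1}\ \sum_{x\in\{0,1\}^r}(-1)^{|x|}\,\psi\Big(qG+\sum_jx_j3^j\Big).
\]
The inner sum is an $r$-fold finite difference. Up to sign, it is the integral of $\psi^{(r)}(qG+\sum_j u_j)$ over the box $\prod_j[0,3^j]$. Since $r\le3^{r/2}$ and $G\ge9^r$, its modulus is at most
\[
3^{r(r-1)/2}\,r!\,G^{-r-1}\le3^{r^2}G^{-r-1}\le G^{-r/2-1}.
\]
Therefore $|F_0-F_1|\le eQG^{-r/2-1}$ on $\gamma$. By \eqref{eq:F},
\[
\int p\,d\mu_b=-\frac1{2\pi iM}\oint_\gamma p(\zeta)F_b(\zeta)\,d\zeta .
\]
The difference of the two integrals is at most $e^3(Q^2/M)G^{-r/2}\|p\|_\infty$, and $Q\le M$.
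\end{proof}

It remains to pass from moments to matrix entries. This step loses only a polynomial factor, because $\mu_0$ is spread over the whole interval.

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
Let $p_0,\dots,p_{L-1}$ be the first orthonormal polynomials of $\mu_0$. Since $w_\lambda p_j(\lambda)^2\le1$, we have $|p_j|\le M$ on $\Lambda_0$. Every point of $[0,K]$ is within $G$ of a point $qG\in\Lambda_0$, and Markov's inequality gives $\|p_j'\|_\infty\le\|p_j\|_\infty/(2G)$. Hence $\|p_j\|_\infty\le2M$.

Let $B_b$ be the leading $L\times L$ block of $\widetilde J_b$, and define
\[
\Gamma_{jk}=\int p_jp_k\,d\mu_1,\qquad \Gamma'_{jk}=\int\lambda\,p_jp_k\,d\mu_1 .
\]
With $\mu_0$ in place of $\mu_1$, these matrices would be $I$ and $B_0$. Lemma~\ref{lem:moments} gives
\[
\|\Gamma-I\|_F\le\delta,\qquad\|\Gamma'-B_0\|_F\le K\delta,\qquad \delta:=4e^3LM^3G^{-r/2}\le81\,G^{4-r/2}\le\tfrac12 .
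\]
Write $\Gamma=T^\top T$ with $T$ upper triangular and with positive diagonal. The first orthonormal polynomials of $\mu_1$ are the entries of $(p_0,\dots,p_{L-1})T^{-1}$, so $B_1=T^{-\top}\Gamma'T^{-1}$.

We claim that each entry of $T^{-1}-I$ is at most the corresponding entry of $T^\top-T^{-1}$ in modulus. Off the diagonal this follows from triangularity. On the diagonal it is the inequality $|1/\tau-1|\le|\tau-1/\tau|$ for $\tau>0$. Since $T^\top-T^{-1}=(\Gamma-I)T^{-1}$ and $\|T^{-1}\|\le\sqrt2$, we obtain $\|T^{-1}-I\|\le\sqrt2\,\delta$. Using $\|\Gamma'\|\le\frac32K$,
\[
\|B_1-B_0\|\le\sqrt2\,\delta\cdot\tfrac32K\,(1+\sqrt2)+K\delta\le7K\delta .
\]

Let $J_0=\widetilde J_0$, and let $J_1$ be $\widetilde J_1$ with its leading block replaced by $B_0$. By Lemma~\ref{lem:spectra}, each $J_{ab}$ is within $7K\delta$ of a symmetric matrix whose eigenvalues are integers in $[0,K]$ of parity $a+b$. Both conclusions follow, since $7\pi K\delta\le1800\,G^{6-r/2}\le G^{7-r/2}$.
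\end{proof}

\begin{remark}[Some error is necessary]\label{rem:obstruction}
Suppose that four matrices of this form had exactly integer eigenvalues of parity $a+b$. No closed walk of length less than $2L$ meets both the first site and an entry outside the leading block. Hence $\sum_{a,b}(-1)^{a+b}\tr J_{ab}^j=0$ for $j<2L$. The integer Laurent polynomial $\sum_{a,b}(-1)^{a+b}\tr\xi^{J_{ab}}$ is then divisible by $(1-\xi)^{2L}$. Its value at $\xi=-1$ is $4M$, so $4M\ge4^L$.
\end{remark}

\section{From switching programs to Hamiltonians}\label{app:compile}

\begin{definition}[Switching program]
A \emph{program} has $m$ input bits, $w$ lanes, a colour $\chi(\ell)\in\{0,1\}$ for each lane $\ell$, and $s$ instructions. Instruction $u$ specifies an input position $i_u$, two lanes, and a function $g_u:\{0,1\}\to\{0,1\}$. On input $z$, it exchanges the contents of its two lanes if $g_u(z_{i_u})=1$. The \emph{skeleton} consists of all these data except the functions $g_u$. The \emph{size} is $\max\{m,w,s\}$. The program is \emph{read-$k$} if each position occurs in at most $k$ instructions.
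\end{definition}

An instruction that should not depend on the input is given a constant $g_u$ and a fresh dummy input bit.

Given a skeleton and the number of qubits $n$, set
\[
B=m+ws,\qquad L=2+(s-1)(3B+1),\qquad r=\lfloor\tfrac18\log_2n\rfloor,\qquad M=2^{r+1}L^2 .
\]
The \emph{network} has vertices $\mathrm{in}(\ell,u)$ and $\mathrm{out}(\ell,u)$ for each lane $\ell$ and instruction $u$. For $u<s$, a path of $3B$ edges, called a \emph{wire}, joins $\mathrm{out}(\ell,u)$ to $\mathrm{in}(\ell,u+1)$. A path of $M-L$ further vertices, called a \emph{tail}, is attached to $\mathrm{out}(\ell,s)$. All these vertices belong to lane $\ell$. Finally, on input $z$, an edge joins $\mathrm{in}(\ell,u)$ to $\mathrm{out}(\ell',u)$, where $\ell'$ is the image of $\ell$ under instruction $u$.

For each $z$, the edges present form $w$ disjoint paths of $M$ vertices each. The position of a vertex along its path does not depend on $z$, and $\mathrm{out}(\ell,s)$ has position $L$. Call a path \emph{marked} if it starts and ends in lanes of different colours. Let $S(z)$ be the set of vertices on marked paths.

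We use one qubit for each input bit and one for each vertex. The remaining qubits are idle.

\begin{theorem}[Compiling a program]\label{thm:compile}
Let $n$ be a sufficiently large square. For every program of size at most $n^{1/25}$ and every $t\ge n$, there is a bounded $H\in\mathcal O_{\V_3}$ such that
\[
\Big\|e^{-iHt}-\sum_z\proj z\otimes\prod_{v\in S(z)}Z_v\Big\|\le t^{-(\log_2n)/60}.
\]
If the program is read-$66$, then $H\in\mathcal O_{\V_{2D}}$. The placement of the qubits can be computed in polynomial time from the skeleton alone.
\end{theorem}

The wires are there so that the network can be drawn in the plane.

\begin{lemma}[Layout]\label{lem:layout}
For a read-$k$ skeleton, the input bits and vertices can be assigned to the cells of a square grid of side $O(B+M)$, with $O(k)$ of them per cell, so that the following hold. Every edge joins equal or adjacent cells. Every edge that depends on $z_i$ lies within the cell of $z_i$.
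\end{lemma}

\begin{proof}
Give each input bit its own cell on the horizontal axis. For each instruction that reads it, put there the four $\mathrm{in}$ and $\mathrm{out}$ vertices of the two lanes involved. Give each remaining pair $\mathrm{in}(\ell,u),\mathrm{out}(\ell,u)$ its own cell on the axis. This uses cells $(x,0)$ with $1\le x\le B$.

Number the wires by distinct integers $y\in\{1,\dots,B\}$. If wire $y$ joins $(x,0)$ to $(x',0)$, route it up to row $y$, along that row, and down again. This takes $2y+|x-x'|\le3B$ steps. Bring the length to exactly $3B$ by an excursion along row $y$ and back, with one stationary step if parity requires it. Route each tail straight down from the axis. Each column carries at most $4k$ vertical segments, and each row carries the horizontal steps of at most one wire.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
For large $n$ we have $L\le4sB\le n^{1/8}$, so $M\le2n^{3/8}$ and $m+wM\le n$. Let $G$ be the largest even integer at most $\sqrt{t/\pi}$. Since $9^r\le n^{2/5}$, we have $G\ge\max\{9^r,M,w,t^{1/3}\}$. Take $J_0,J_1$ from Theorem~\ref{thm:chains}.

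For a vertex $v$ at position $j$ in a lane of colour $c$, let $\alpha_v=(J_c)_{jj}+cM\delta_{j1}$ and, if $j<M$, let $\beta_v=(J_c)_{j,j+1}$. Define
\[
H'=\sum_v\alpha_v\,\frac{I-Z_v}2+\sum_{(v,v')}\beta_v\,\Pi_{vv'}\,\frac{X_vX_{v'}+Y_vY_{v'}}2 .
\]
The second sum runs over all possible edges, with $v$ the earlier endpoint, and $\Pi_{vv'}$ projects onto the inputs for which the edge is present. Each $\Pi_{vv'}$ is $0$, $I$ or $(I\pm Z_i)/2$. Thus $H'$ is $3$-local and its nonidentity Pauli coefficients are at most $G^2$ in modulus. The Hamiltonian $H=\pi H'/t$ is therefore bounded, and $e^{-iHt}=e^{-i\pi H'}$.

The input $z$ is conserved. For fixed $z$, the operator $H'$ is a sum of open $XY$ chains on disjoint sets of qubits. Consider a path that starts in a lane of colour $a$ and ends in one of colour $b$. It changes lanes only within its first $L$ positions, where $J_0$ and $J_1$ agree. Its fields and couplings are therefore the entries of $J_{ab}$.

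By the Jordan--Wigner transformation along this path, its evolution acts on the $\nu$-particle sector as the $\nu$-th exterior power of $e^{-i\pi J_{ab}}$. This is within $\nu G^{7-r/2}\le MG^{7-r/2}$ of the scalar $(-1)^{(a+b)\nu}$. The operator that equals $(-1)^\nu$ on each sector is the product of $Z_v$ along the path. Summing the errors over the $w$ paths gives, uniformly in $z$, the bound
\[
wMG^{7-r/2}\le G^{9-r/2}\le t^{-(\log_2n)/60}.
\]
Here we used $r/2-9\ge\frac1{20}\log_2n$ for large $n$.

For a read-$66$ program, apply Lemma~\ref{lem:layout} and replace each cell by a square block of constant size. Every term then has constant diameter, and the grid has side $O(n^{3/8})\le\sqrt n$.
\end{proof}

\section{Hardness of learning}\label{app:hard}

\begin{theorem}[Lower bounds for learning]\label{thm:hard}
Let $t=t(n)\ge n$, and consider algorithms that query $U=e^{-iHt}$ and succeed with probability at least $2/3$.
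\begin{enumerate}
\item[(a)] For bounded $H\in\mathcal O_{\V_{2D}}$, deciding whether $H=0$ or the channel of $U$ has diamond distance at least $1.9$ from the identity requires
\[
\Omega\big(\min\{t^{(\log_2n)/60},\,2^{n^{1/26}/2}\}\big)
\]
queries. The same bound holds for learning the channel to diamond distance $0.9$.
\item[(b)] Suppose Assumption~\ref{ass:prf} holds. For infinitely many $n$ there are a qubit $v_0$, an efficiently samplable distribution of product states, and a set of bounded $H\in\mathcal O_{\V_{2D}}$ with the following properties. For each such $H$ and each such input, measuring $X_{v_0}$ after $U$ has a deterministic outcome up to negligible error. No polynomial-time algorithm outputs, for all these $H$, a circuit that predicts the outcome from a description of a random input with probability at least $0.51$.
\item[(c)] Suppose Assumption~\ref{ass:prf} holds. No polynomial-time algorithm outputs, for every bounded $H\in\mathcal O_{\V_3}$, a circuit for a unitary $V$ with $D(U,V)\le0.49$.
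\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:compile}, it suffices to design programs whose marked set $S(z)$ reveals one bit and nothing else. We label eight lanes by vectors $\rho=(\rho_1,\rho_2,\rho_3)\in\mathbb F_2^3$ and colour them by $\rho_3$.

\begin{lemma}[Eight lanes \cite{Bar89,BC92}]\label{lem:barrington}
Let $f$ be a formula of depth $O(\log\kappa)$. There are programs of size $\poly(\kappa)$ that permute these lanes by $\rho_3\pe f(x)\rho_1$ and by $\rho_3\pe f(x)$, respectively. For the second program, $S(x)$ is the whole network if $f(x)=1$ and is empty otherwise. If some variables of the formula are fixed to constants, the skeletons do not depend on their values.
\end{lemma}

\begin{proof}
Write $f$ using AND and NOT. We build $\rho_i\pe f\rho_j$ for all $i\ne j$ by induction. For a variable or a constant this takes two instructions. For a negation, append $\rho_i\pe\rho_j$. For $f=f'\wedge f''$, let $k$ be the third index and apply
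\[
\rho_i\pe f'\rho_k,\qquad\rho_k\pe f''\rho_j,\qquad\rho_i\pe f'\rho_k,\qquad\rho_k\pe f''\rho_j .
\]
The length grows by a constant factor per level. To obtain $\rho_3\pe f$, apply the pair of maps $\rho_3\pe f\rho_1$ and $\rho_1\pe1$ twice.
\end{proof}

These programs read each bit many times. To remove this feature, define a \emph{check} to be a condition of the form $z_i=z_{i'}$, $z_i=0$ or $z_i=1$.

\begin{lemma}[Guarded programs]\label{lem:guard}
Let $\alpha$ be a read-once program on $\mathbb F_2^3$, and let $C_1,\dots,C_q$ be checks in which each bit occurs at most twice. Suppose that $\alpha$ acts as $\rho_3\pe f(z)\rho_1$ whenever all checks hold. Then there is a read-$66$ program of size $O(q+\mathrm{size}(\alpha))$ for which
\[
S(z)=\begin{cases}S_0(z)&\text{if all checks hold and }f(z)=1,\\ \varnothing&\text{otherwise.}\end{cases}
\]
Here $S_0(z)$ contains a fixed vertex $v_0$, and it is efficiently computable from $z$, the checks and the skeleton of $\alpha$. The new skeleton depends only on the skeleton of $\alpha$ and on the positions occurring in the checks.
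\end{lemma}

\begin{proof}
Use blocks $0,1,\dots,q$ of eight lanes each, coloured by $\rho_3$. Let $W$ be the program that, for $j=1,\dots,q$ in turn, exchanges blocks $j-1$ and $j$ if $C_j$ holds. A check on one bit takes eight instructions. For the check $z_i=z_{i'}$, exchange the blocks if $z_i=0$, and then again if $z_{i'}=1$. Let $\beta$ be the map $\rho_1\pe1$. The new program is the sequence
\[
W,\quad\alpha\text{ on block }q,\quad W^{-1},\quad\beta\text{ on block }0,\quad W,\quad\alpha^{-1}\text{ on block }q,\quad W^{-1},\quad\beta\text{ on block }0,
\]
where inverses are obtained by reversing the order of the instructions. Each bit is read at most $4\cdot2\cdot8+2=66$ times.

Let $j^*$ be the index of the last failed check, with $j^*=0$ if none fails. Then $W$ carries block $j^*$ to block $q$. The overall permutation is therefore $\alpha$ on block $j^*$, then $\beta$ on block $0$, then $\alpha^{-1}$ on block $j^*$, then $\beta$ on block $0$.

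If $j^*\ne0$, this is the identity, whatever permutation $\alpha$ performs, and no path is marked. If $j^*=0$, it is $\rho_3\pe f(z)$ on block $0$ and the identity elsewhere. The marked paths are then the eight that start in block $0$ if $f(z)=1$, and there are none otherwise.

For $j^*=0$, let $S_0(z)$ be the union of these eight paths, and let $v_0$ be the first vertex of a fixed lane of block $0$. While $\alpha$ or $\alpha^{-1}$ is executed, the eight paths fill block $q$. Their union therefore does not depend on the functions $g_u$ in $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Let $q=\lfloor n^{1/26}\rfloor$. For $\omega\in\{0,1\}^q$, apply Lemma~\ref{lem:guard} with $f\equiv1$ and the checks $z_j=\omega_j$ for $j\le q$. Theorem~\ref{thm:compile} gives bounded Hamiltonians $H_\omega\in\mathcal O_{\V_{2D}}$, with a common layout, such that
\[
\|e^{-iH_\omega t}-(I-2P_\omega)\|\le\eta:=t^{-(\log_2n)/60}.
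\]
Here $P_\omega$ is a nonzero projector supported on the inputs with $(z_1,\dots,z_q)=\omega$. The operator $I-2P_\omega$ has both eigenvalues $\pm1$, so the channel of $e^{-iH_\omega t}$ has diamond distance at least $2-2\eta$ from the identity.

We use the hybrid argument of \cite{BBBV97}. Consider an algorithm with $k$ queries and deferred measurements. Let $\phi_j$ be its state before the $j$-th query when $H=0$. The final states for $H=0$ and $H=H_\omega$ differ in norm by at most $\sum_{j\le k}(2\|P_\omega\phi_j\|+\eta)$. This also holds for inverse and controlled queries. The $P_\omega$ are mutually orthogonal, so the average of $\|P_\omega\phi_j\|$ over $\omega$ is at most $2^{-q/2}$. Success for every $\omega$ forces $k(2^{1-q/2}+\eta)=\Omega(1)$. A learner with diamond error $0.9$ would solve this decision problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b) and (c)]
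Let $f_{\mathsf k}$ be as in Assumption~\ref{ass:prf}, with the key fixed to constants in the formula. Take $n=\kappa^C$ for a large even constant $C$.

For (c), use the second program of Lemma~\ref{lem:barrington}. For (b), start from the first program of that lemma. Give each instruction that reads $x_i$ its own copy of $x_i$, link $x_i$ and its copies by a chain of equality checks, and apply Lemma~\ref{lem:guard}.

In both cases the skeleton is independent of the key. Theorem~\ref{thm:compile} gives an evolution within $n^{-\Omega(\log n)}$ of a diagonal unitary $O[f_{\mathsf k}]$ that depends on the key only through the function $f_{\mathsf k}$. The same description of $S(z)$ defines $O[f]$ for any function $f$. Given an oracle for $f$, we implement $O[f]$ or its controlled version as follows: evaluate the checks if there are any, query $f(x)$, apply the prescribed $Z$ gates, and uncompute. Also $O[f]^\dagger=O[f]$.

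The input distribution in (b) is as follows. Choose $x$ uniformly, set all copies consistently, put $v_0$ in $|+\rangle$, and put all other qubits in $|0\rangle$. After $O[f]$, the value of $X_{v_0}$ is $(-1)^{f(x)}$.

Suppose that a learner exists. Run it on $O[f]$, stopping at its polynomial time bound. Define the \emph{score} of its output to be the probability of predicting $(-1)^{f(x)}$ in case (b), and $\frac1d|\tr(V^\dagger O[f])|$ in case (c). With the oracle we can estimate the score to within $0.001$, except with negligible probability. In case (b) we sample $x$. In case (c), the squared score is the probability that a maximally entangled state is found unchanged after $V^\dagger O[f]$ acts on half of it. If $f=f_{\mathsf k}$, the score is at least $0.51-o(1)$ with probability at least $2/3-o(1)$.

Now let $f$ be uniformly random, and fix a possible output. Its score has the form
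\[
\Big|2^{-\kappa}\sum_x\tau_x(f(x))\Big|,\qquad |\tau_x(0)|,|\tau_x(1)|\le1,\qquad\Big|\frac{\tau_x(0)+\tau_x(1)}2\Big|\le\frac12 .
\]
In case (b), $\tau_x(b)$ is the probability of predicting $(-1)^b$ on input $x$. In case (c), $\tau_x(b)$ is the normalized trace of $\langle x|V^\dagger|x\rangle\prod_vZ_v^b$, with the product over the whole network. The last inequality then holds because $\frac12(I+\prod_vZ_v)$ is a projector of half rank. By Hoeffding's inequality, the score exceeds $0.502$ with probability $e^{-\Omega(2^\kappa)}$. There are $2^{\poly(\kappa)}$ possible outputs, so with probability $1-o(1)$ none has a score above $0.502$. Comparing the estimate with $0.505$ therefore contradicts Assumption~\ref{ass:prf}.
\end{proof}

\section{Learning and testing with few queries}\label{app:test}

In this appendix $\V$ is any Pauli family of size $N$ that contains all $X_i$, $Z_i$ and $Z_iZ_{i+1}$, for some ordering of the qubits. Let $\LV$ be the closure of $\{e^{-iHt}:H\in\OV,\ t\ge0\}$, and write
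\[
D(U,\LV)=\min_{V\in\LV}D(U,V),\qquad D_H(U)=\inf_{t\ge0}D(U,e^{-iHt}).
\]

\begin{theorem}[A sound learner for arbitrary times]\label{thm:test}
For $0<\varepsilon<1$, there is an algorithm that makes $O\big(N^2(n+\log\frac1\varepsilon)^2/\varepsilon^2\big)$ nonadaptive forward queries to an arbitrary unitary $U$, and either rejects or outputs $\widehat H\in\OV$. With probability at least $2/3$, both of the following hold: it does not reject if $D(U,\LV)\le\varepsilon/8$, and any output satisfies $D_{\widehat H}(U)<\varepsilon$.
\end{theorem}

We make no claim about its running time. Call $H$ \emph{nonresonant} if its eigenvalues $E_1,\dots,E_d$ satisfy $\sum_pm_pE_p\ne0$ for every nonzero $m\in\mathbb Z^d$ with $\sum_pm_p=0$. Such an $H$ has simple spectrum. By Kronecker's theorem, the unitaries $e^{i\phi}e^{-iHt}$ are then dense among all unitaries diagonal in its eigenbasis.

\begin{lemma}[Nonresonance is generic]\label{lem:nonres}
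Nonresonant Hamiltonians are dense in $\OV$. Consequently, if $H\in\OV$ has simple spectrum, every unitary diagonal in its eigenbasis lies in $\LV$.
\end{lemma}

\begin{proof}
For each $m$, the product $\prod_{\pi\in S_d}\sum_pm_pE_{\pi(p)}$ is symmetric in the eigenvalues, and hence is a polynomial in the coefficients of $H$. If one nonresonant $H$ exists, none of these countably many polynomials vanishes identically, so almost every $H$ is nonresonant.

We construct by induction a nonresonant $H_j$ on the first $j$ qubits for which the eigenstate expectations $\zeta_p=\langle p|Z_j|p\rangle$ are distinct. Take $H_1=Z_1$. Given $H_j$, consider the functions $\theta_p(c)=\sqrt{1+(\zeta_p+c)^2}$. They have distinct branch points $-\zeta_p\pm i$, so they are linearly independent. Since they are analytic, we can fix $c>1$ at which their values are rationally independent. Let
\[
H(\epsilon)=H_j+\epsilon\,(Z_jZ_{j+1}+cZ_{j+1}+X_{j+1}).
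\]
By analytic perturbation theory \cite{Kat66}, its eigenvalues are analytic functions $E_{p,\pm}(\epsilon)=E_p\pm\epsilon\theta_p+O(\epsilon^2)$. The corresponding expectations of $Z_{j+1}$ tend to the distinct numbers $\pm(\zeta_p+c)/\theta_p$.

Suppose that $\sum m_{p,\pm}E_{p,\pm}(\epsilon)$ vanishes identically, with integers $m_{p,\pm}$ summing to zero. The constant term gives $m_{p,+}+m_{p,-}=0$ for all $p$, and the linear term gives $m_{p,+}=m_{p,-}$. Hence $m=0$. Each nonzero $m$ therefore excludes only countably many $\epsilon$, and a small $\epsilon$ that is not excluded gives $H_{j+1}$.

For the last claim, approximate $H$ by nonresonant Hamiltonians. Their eigenprojectors converge to those of $H$, and $\LV$ is closed.
\end{proof}

For nonresonant $H$, let $\mathcal D_H$ be the orthogonal projector, on the space of $d\times d$ matrices, onto those that are diagonal in the eigenbasis of $H$. Put
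\[
\sigma_H(U)=\|\mathcal D_HU\|_{HS}^2=\frac1d\sum_p|U_{pp}|^2 .
\]
Optimizing over the phases gives $D_H(U)=1-\frac1d\sum_p|U_{pp}|$. Since $1-x\le1-x^2\le2(1-x)$ on $[0,1]$, and by Lemma~\ref{lem:nonres},
\begin{equation}\label{eq:sigma}
D_H(U)\le1-\sigma_H(U)\le2D_H(U),\qquad D(U,\LV)=\inf_{H\text{ nonresonant}}D_H(U).
\end{equation}

The projector $\mathcal D_H$ varies arbitrarily fast near a degeneracy, so a grid on the coefficients does not give a net. We count sign patterns instead. By \cite{War68,PR93}, any $k\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables realize at most $(C\Delta k/N)^N$ sign vectors in $\{-,0,+\}^k$, for an absolute constant $C$.

\begin{lemma}[A net of eigenbases]\label{lem:net}
For $0<\delta<1$ there is a set $\mathcal N_\delta$ of $(d/\delta)^{O(N)}$ nonresonant Hamiltonians in $\OV$ such that every nonresonant $H\in\OV$ has $\|\mathcal D_H-\mathcal D_{H'}\|\le\delta$ for some $H'\in\mathcal N_\delta$.
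\end{lemma}

\begin{proof}
The map $\ad_H=[H,\cdot\,]$ is self-adjoint. Its kernel has dimension at least $d$, with equality when the spectrum is simple. Thus $q_H(x)=x^{-d}\det(x-\ad_H)$ is a polynomial in $x$ and the $N$ coefficients of $H$. For nonresonant $H$,
\[
\mathcal D_H=q_H(\ad_H)/q_H(0).
\]
In the Pauli basis, $\mathcal D_H$ has $d^4$ real entries in $[-1,1]$. Each has the form $p_\alpha/q_H(0)$, with numerator and denominator real polynomials of degree at most $d^2$.

Consider the signs of $q_H(0)$ and of all $p_\alpha-j\delta d^{-2}q_H(0)$ with integer $|j|\le d^2/\delta+1$. These $O(d^6/\delta)$ polynomials realize $(d/\delta)^{O(N)}$ sign vectors. If two nonresonant Hamiltonians have the same sign vector, their projectors differ by at most $\delta/d^2$ in each entry, and so by at most $\delta$ in norm. Choose one nonresonant Hamiltonian for each sign vector that has one.
\end{proof}

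\begin{proof}[Proof of Theorem~\ref{thm:test}]
We use threshold search \cite[Theorem~1.1]{BO21}. Given observables $0\le A_1,\dots,A_k\le I$, a threshold $\theta$, and $O((\log^2k+1)/\delta^2)$ copies of a state $\varrho$, it outputs one of two claims, which is correct with probability at least $2/3$. The claim is either that $\tr(\varrho A_j)>\theta-\delta$ for a specified $j$, or that $\tr(\varrho A_j)\le\theta$ for all $j$.

One query prepares the Choi state of $U$. Under the usual identification of matrices with bipartite vectors, $\mathcal D_H$ is a projector whose expectation in this state is $\sigma_H(U)$. Run threshold search on $\{\mathcal D_H:H\in\mathcal N_{\varepsilon/3}\}$ with $\delta=\varepsilon/3$ and $\theta=1-2\varepsilon/3$. Output the specified Hamiltonian in the first case, and reject in the second.

Suppose that the claim is correct. An output has $\sigma_{\widehat H}(U)>1-\varepsilon$, so $D_{\widehat H}(U)<\varepsilon$ by \eqref{eq:sigma}. If $D(U,\LV)\le\varepsilon/8$, then \eqref{eq:sigma} gives a nonresonant $H$ with $\sigma_H(U)>1-\varepsilon/3$. Some member of the net then has $\sigma_{H'}(U)>\theta$, so the algorithm does not reject.
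\end{proof}

\section{Hardness of testing}\label{app:testhard}

\begin{theorem}[No efficient tester]\label{thm:testhard}
Suppose Assumption~\ref{ass:prf} holds, and let $\V\supseteq\V_{1D}$ be any family of $\poly(n)$ Pauli strings. No polynomial-time algorithm accepts every $e^{-iHt}$ with $H\in\mathcal O_{\V_{1D}}$, and rejects every $U$ with $D(U,\LV)\ge1/80$, each with probability at least $2/3$.
\end{theorem}

\subsection{Eigenbases from signed graphs}

Consider a simple graph on the basis states $c$ of $n-1$ qubits, with a sign on each edge. Let $A_+$ be its adjacency matrix and $A_-$ its signed adjacency matrix. Call $c$ \emph{frustrated} if some closed walk through $c$ has sign product $-1$. Denote the remaining qubit by $y$.

\begin{lemma}[Frustration selects the eigenbasis]\label{lem:frustration}
Suppose that $A=A_+\otimes\proj0_y+A_-\otimes\proj1_y$ lies in $\mathcal O_{\V_{1D}}$. Let $P_c=Z$ if $c$ is frustrated and $P_c=X$ otherwise. Then for every set $\mathcal C$ of configurations,
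\[
\sum_{c\in\mathcal C}\proj c\otimes P_c+\sum_{c\notin\mathcal C}\proj c\otimes I\ \in\ \mathcal L_{\V_{1D}} .
\]
\end{lemma}

\begin{proof}
Let $H_0=\sum_{i\ne y}\omega_iZ_i$ have simple spectrum on the $n-1$ qubits. For small $\epsilon$, the operator $H_0-\epsilon A_\pm$ has analytic eigenvalues $E_c^\pm(\epsilon)$ with real unit eigenvectors $\psi_c^\pm\to|c\rangle$. These vectors are supported on the connected component of $c$. By Rayleigh--Schr\"odinger perturbation theory, the Taylor coefficients of $E_c^\pm$ are rational functions of $\omega$ over $\mathbb Q$.

If $c$ is not frustrated, then on its component $A_-$ is conjugate to $A_+$ by a diagonal matrix of signs. Hence $E_c^+=E_c^-$.

Suppose that $c$ is frustrated. Choose $\omega$, for the moment, so that $c$ is the ground state of $H_0$. For small $\epsilon>0$, the numbers $E_c^\pm$ are the lowest eigenvalues on the component. Let $\phi$ be the entrywise absolute value of $\psi_c^-$. Then
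\[
E_c^-\ \ge\ \langle\phi|H_0-\epsilon A_+|\phi\rangle\ \ge\ E_c^+ .
\]
Equality on the right forces $\phi$ to be strictly positive on the component, by the Perron--Frobenius theorem. Equality on the left then forces the sign of each edge to be the product of the signs of $\psi_c^-$ at its endpoints. This contradicts frustration. Thus some Taylor coefficient of $E_c^+-E_c^-$ is a nonzero rational function of $\omega$.

Now fix algebraically independent $\omega_i$. For all small $\epsilon>0$, we have $E_c^+\ne E_c^-$ exactly when $c$ is frustrated, and eigenvalues belonging to different $c$ are distinct. Consider $H_0-\epsilon A+\gamma X_y$ as $\gamma\to0$. For frustrated $c$, the two eigenvectors tend to $\psi_c^+\otimes|0\rangle$ and $\psi_c^-\otimes|1\rangle$. For other $c$, the perturbation couples these two degenerate vectors with matrix element $\gamma\langle\psi_c^+|\psi_c^-\rangle\ne0$. The eigenvalue splits, and the eigenvectors tend to their normalized sum and difference.

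The spectrum is therefore simple for small $\gamma>0$. Letting $\gamma\to0$ and then $\epsilon\to0$, the eigenbasis converges to one that diagonalizes the stated unitary. The claim follows from Lemma~\ref{lem:nonres}, since $\mathcal L_{\V_{1D}}$ is closed.
\end{proof}

\subsection{A conveyor that computes without initialization}

We next construct a local signed graph in which, for almost every $c$, frustration is determined by values of $f$. Fix the eight-lane program for $\rho_3\pe f(x)$ from Lemma~\ref{lem:barrington}.

Take a ring of cells. Each cell has an occupancy bit, a \emph{data} bit, and a \emph{work} register $\rho\in\mathbb F_2^3$. An occupied cell holds a \emph{token}. The bond between two neighbouring cells has one of four types, which determines what happens to a token that crosses it in the forward direction.
\begin{itemize}
\item A \emph{data buffer} stores one bit, and exchanges it with the data of the token.
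\item A \emph{work buffer} stores one register, and exchanges it with the work register of the token.
\item A \emph{gate} applies one instruction of the program to $\rho$, with the data of the token as input bit.
\item A \emph{sign bond} changes nothing, and gives the move the sign $(-1)^{\rho_3}$.
\end{itemize}
There are two kinds of edges. A token may move forward into an empty cell, whose unused contents move back; traversing this edge in reverse undoes the move. Also, any data or work bit of an empty cell may be flipped. Edges that do not cross a sign bond have sign $+1$.

The ring consists of two identical halves, each starting with a sign bond. Take the first sign bond as the origin. The \emph{offset} of a cell is the number of data buffers minus the number of work buffers between the origin and that cell. In each half, list the instructions as gates in order, and insert buffers so that a gate reading $x_i$ lies at offset $i$. Add buffers so that the offset reaches $\kappa$ somewhere and returns to zero at the end of the half.

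Lay each half out and back along a line, with both sign bonds at the left end, and place $y$ there. This gives a chain of $n=\poly(\kappa)$ qubits on which the operator $A$ of Lemma~\ref{lem:frustration} has constant range. The layout depends only on the skeleton.

In a configuration $c$, the tokens and data buffers hold some number $P$ of bits, with $\kappa\le P\le n$. Reading them from the origin gives the \emph{data word} $(a_j)_{j\in\mathbb Z_P}$. Define
\[
F_f(c)=\bigoplus_{j\in\mathbb Z_P}f(a_{j+1},\dots,a_{j+\kappa}).
\]
Let $\mathcal C$ be the set of configurations that have a token, have an empty cell, and whose data word is fixed by no nontrivial rotation. Given the occupancies, the data word of a random configuration is uniform. It is periodic with probability at most $P2^{-P/2}$, so $\mathcal C$ contains a fraction $1-o(1)$ of all configurations.

\begin{lemma}[Frustration of the conveyor]\label{lem:conveyor}
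A configuration $c\in\mathcal C$ is frustrated if and only if $F_f(c)=1$.
\end{lemma}

\begin{proof}
The two kinds of buffers are equally numerous, so the tokens and work buffers hold $P$ registers. Number these registers and the data bits by $\mathbb Z_P$, starting from the origin, and let the numbers travel with them. Moves preserve both cyclic orders and never change the value of a numbered data bit.

A token at offset $i$ that carries register $j$ carries data bit $j+i$. This holds initially by counting. It is preserved by moves: crossing a data buffer raises both the offset and the data number by one, while crossing a work buffer lowers the offset by one and raises the register number by one.

Consequently, register $j$ undergoes a fixed permutation at each gate, and the inverse when it moves backward. Its value depends only on its net displacement along the ring. From one sign bond to the next it undergoes $\rho_3\pe f_j$, where $f_j=f(a_{j+1},\dots,a_{j+\kappa})$. In one full lap, it returns to its initial value and collects the sign $(-1)^{\rho_3}(-1)^{\rho_3+f_j}=(-1)^{f_j}$. Retraced steps contribute no net sign.

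Consider a closed walk from $c$ in which the net number of tokens crossing the origin is $k$. The data word is rotated by $k$, so $k=\nu P$ for an integer $\nu$. Every register has then made $\nu$ net laps, and the sign of the walk is $(-1)^{\nu F_f(c)}$.

It remains to find a closed walk with $\nu=1$. Each token can be advanced to the initial cell of the next token. Indeed, if a token short of its goal is blocked, the blocking token is also short of its goal, and not all tokens are blocked because some cell is empty. This gives $k=1$. Repeat it $P$ times, and then restore the contents of the empty cells.
\end{proof}

\subsection{Random functions give distant unitaries}

For an arbitrary function $f:\{0,1\}^\kappa\to\{0,1\}$, define $U_f$ as follows. Controlled on $c$, it applies $Z_y$ if $c\in\mathcal C$ and $F_f(c)=1$, applies $X_y$ if $c\in\mathcal C$ and $F_f(c)=0$, and does nothing if $c\notin\mathcal C$.

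\begin{lemma}\label{lem:far}
If $f$ is uniformly random, then $D(U_f,\LV)\ge1/80$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix a nonresonant $H\in\OV$ and let $\mathcal A=\{f:\sigma_H(U_f)\ge19/20\}$. For $f,f'\in\mathcal A$, the matrices $\mathcal D_HU_f$ and $\mathcal D_HU_{f'}$ are commuting contractions. They are within $1/\sqrt{20}$ of $U_f$ and $U_{f'}$ in the norm $\|\cdot\|_{HS}$. Therefore
\begin{equation}\label{eq:comm}
\|[U_f,U_{f'}]\|_{HS}\le4/\sqrt{20}<1 .
\end{equation}

Let $f_0(x)=x_1$. Then $F_{f\oplus f_0}\oplus F_f$ is the parity of the data word, which equals $1$ on half of all configurations. Suppose that $f'$ differs from $f\oplus f_0$ on at most $2^\kappa/(10n)$ inputs. Each of the at most $n$ windows of a random data word is uniform, so $F_{f'}\ne F_{f\oplus f_0}$ on at most a tenth of all configurations. Hence at least a quarter of all configurations lie in $\mathcal C$ and have $F_f\ne F_{f'}$. On these the commutator is $\pm2iY$, which contradicts \eqref{eq:comm}.

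Thus $\mathcal A$ and $\mathcal A\oplus f_0$ are subsets of $\{0,1\}^{2^\kappa}$ of equal size, at Hamming distance more than $2^\kappa/(10n)$. On one of them, the distance to $\mathcal A$ deviates from its mean by at least $2^\kappa/(20n)$. McDiarmid's inequality \cite{McD89} gives
\[
\Pr[f\in\mathcal A]\le\exp\big(-2^\kappa/(200n^2)\big).
\]
The net $\mathcal N_{1/40}$ of Lemma~\ref{lem:net} has $2^{\poly(\kappa)}$ members. By a union bound, with probability $1-o(1)$ all of them have $\sigma_H(U_f)<19/20$. Then every nonresonant $H$ has $\sigma_H(U_f)<39/40$, and \eqref{eq:sigma} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testhard}]
Build the conveyor from the formula for $f_{\mathsf k}$. Its layout does not depend on the key. Given an oracle for $f$, we can implement $U_f=U_f^\dagger$ and its controlled version in polynomial time, by computing membership in $\mathcal C$ and $F_f(c)$, acting on $y$, and uncomputing.

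If $f=f_{\mathsf k}$, Lemmas~\ref{lem:frustration} and~\ref{lem:conveyor} give $U_f\in\mathcal L_{\V_{1D}}$. The acceptance probability of a tester is continuous in the unitary, so it is at least $2/3$ on this closure. If $f$ is uniformly random, Lemma~\ref{lem:far} shows that it is at most $1/3+o(1)$. This contradicts Assumption~\ref{ass:prf}.
\end{proof}

\end{document}
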